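\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\res}{\upharpoonright}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\BPS}{\mathrm{BPS}}
\newcommand{\FPSPACE}{\mathrm{FPSPACE}}
\newcommand{\Dim}{\mathrm{Dim}_{\mathrm{pspace}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A threshold for van Lambalgen's theorem]{A Square Root Threshold for van Lambalgen's Theorem in Bounded Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buss, Cenzer and Remmel showed that the even and odd bits of a sequence can each be bounded primitive recursive ($\BP$) random relative to the other although the sequence is not $\BP$ random. We determine how far this failure of van Lambalgen's theorem extends. Let $0<\alpha<1$, and suppose that the two halves of $X$ are mutually $\BP$ random under every primitive recursive splitting of the positions in which both parts eventually have at least $N^\alpha$ elements below $N$. If $\alpha<1/2$, then $X$ is $\BP$ random. If $\alpha\ge1/2$, there is a recursive counterexample. For bounded polynomial space randomness, with polynomial space splittings and polynomially bounded oracle use, the implication holds exactly when $\alpha\le1/2$. In that setting, the least polynomial space strong dimension of a sequence whose splittings of density $1/2$ all have mutually random halves is the binary entropy $H(1/4)$. We also characterize the random reals at which van Lambalgen's theorem holds for the usual join, and show that no relativization of these notions which is invariant under finite-state recoding of the oracle satisfies both directions of the theorem.
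\end{abstract}

\maketitle

\section{Introduction}

A basic expectation about randomness is that a sequence is random just when its parts are random and independent of one another. For Martin-L\"of randomness, this is van Lambalgen's theorem~\cite{vL}: the join $A\oplus B$ of two reals is random if and only if $A$ is random and $B$ is random relative to~$A$. For weaker notions, the truth of this statement depends on the notion and on how it is relativized.

This paper concerns the bounded primitive recursive ($\BP$) randomness and the bounded polynomial space ($\BPS$) randomness of Buss, Cenzer and Remmel~\cite{BCR}. These are sub-computable versions of Kurtz randomness, each with equivalent definitions by tests, by compression and by martingales. It is shown in \cite{BCR} that if $A\oplus B$ is $\BP$ random, then $A$ and $B$ are \emph{mutually} $\BP$ random, that is, each is $\BP$ random relative to the other. It is also shown there that the converse is false, for both $\BP$ and $\BPS$ randomness.

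That counterexample is tailored to one way of splitting a sequence, namely into even and odd positions. Suppose instead that the two halves of $X$ are mutually random under \emph{every} primitive recursive splitting whose parts are not too small. Must $X$ be random? We show that the answer changes when the smaller part is allowed to have about $\sqrt N$ of the first $N$ positions. Let $0<\alpha<1$, and consider the splittings in which both parts eventually have at least $N^\alpha$ elements below~$N$. For $\alpha\ge1/2$, we construct a single recursive real which is a counterexample for all these splittings at once. For $\alpha<1/2$, no such real exists, so that a converse to the theorem of \cite{BCR} is true after all (Corollary~\ref{cor:BP}).

More generally, we prescribe that the parts have at least about $\sum_{i<N}p_i$ elements below~$N$, for a suitably effective nonincreasing sequence $p_i\le1/2$. Theorem~\ref{thm:criterion} gives a necessary and sufficient condition for the converse in terms of the growth of $\sum_i p_i^2$. When this sum diverges at a primitive recursive rate, Theorem~\ref{thm:rate} finds how far from random a counterexample can be. The largest number of bits by which all its long prefixes can be compressed is, at length~$N$, asymptotic to
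\[
\sum_{i<N}\Bigl(1-H\bigl(\tfrac{1-p_i}2\bigr)\Bigr),
\]
where $H$ is the binary entropy function. The positive results depend on the lack of a universal machine. The splitting is chosen after the test, and no uniformly primitive recursive sequence of splittings with parts of the prescribed size is enough (Proposition~\ref{prop:uniform}).

The same general theorems hold for $\BPS$ randomness, where splittings are decidable in polynomial space and a test reads a polynomially long prefix of its oracle. The two notions part company at the threshold itself: splittings with parts of size at least $\sqrt N$ characterize $\BPS$ randomness, but not $\BP$ randomness. For splittings of density $1/2$, the least possible polynomial space strong dimension of a counterexample is $H(1/4)=0.811\ldots$ (Corollaries \ref{cor:BPS} and~\ref{cor:dim}). For Kurtz randomness with uniform relativization, the condition for the converse is simply $\sum_i p_i^2<\infty$.

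There are two other natural ways to try to rescue the converse. One is to assume more about one of the halves. Theorem~\ref{thm:steady} identifies the random reals $A$ such that $A\oplus B$ is random whenever $B$ is random relative to~$A$: they are those which escape each test at a set of levels with effectively bounded gaps. The other is to change the relativization. In their conclusions, Buss, Cenzer and Remmel suggest adapting the uniform relativization of Kihara and Miyabe~\cite{KM}, with van Lambalgen's theorem in view. Corollary~\ref{cor:norel} shows that no relativization gives both directions, as long as it does not distinguish between oracles which can be converted into each other by finite transducers.

The closest earlier results are the counterexample of \cite{BCR} and a similar one for uniform Kurtz randomness in~\cite{KM}. Miyabe and Rute~\cite{MR} proved van Lambalgen's theorem for uniformly relative Schnorr randomness, and its mutual form for uniformly relative computable randomness. Bauwens~\cite{Bau} refuted the one-sided form for the latter notion, and Chakraborty, Nandakumar and Shukla~\cite{CNS} gave time-bounded counterexamples. All these results concern a single splitting. Merkle et al.~\cite{MMNRS} studied arbitrary computable splittings of a Kolmogorov--Loveland random sequence, and proved that one of the halves is always Martin-L\"of random. We know of no earlier converse to van Lambalgen's theorem which depends on the sizes of the parts.

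Our proofs borrow several ideas. The condition $\sum_ip_i^2<\infty$ comes from Kakutani's theorem on product measures~\cite{Kak}, and slightly biased coins were used to separate randomness notions by Shen~\cite{Shen}. Estimating a moment of the density of a mixture is a standard method in combinatorial testing~\cite{ABDL}. We combine it with the down-shifting operation of extremal set theory~\cite{Kle}. The resulting random choice is removed by the method of conditional expectations~\cite{ES}, in the manner of Lutz's measure conservation theorem~\cite{Lutz}. Our counterexamples retain the device, from \cite{BCR,KM}, of making one half vanish while the other is made random. Theorem~\ref{thm:steady} is modeled on the use of dual families of large sets of integers in topological dynamics~\cite{Fur}.

The paper is organized as follows. Section~\ref{sec:BP} treats $\BP$ randomness and records the consequences for Kurtz randomness. Section~\ref{sec:BPS} carries the proofs over to polynomial space. Section~\ref{sec:conclusions} poses two questions.

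\section{Splittings and BP randomness}\label{sec:BP}

This section first shows how to choose a splitting which defeats all reals failing a given test, and then how to construct a real which survives all sufficiently dense splittings. Subsection~\ref{sec:threshold} shows that the two arguments meet. Subsection~\ref{sec:join} returns to the usual join.

\subsection{Definitions}

\subsubsection{Tests}
We identify a real $X\in\{0,1\}^\omega$ with the set $\{i:X(i)=1\}$. Its prefix of length $N$ is $X\res N$, the set of reals extending a string $\sigma$ is $[\sigma]$, and $\mu$ is the uniform measure. Intervals of positions are intervals of natural numbers, and $\log$ is to base~$2$. A martingale is a nonnegative rational function $d$ on strings with $d(\emptyset)=1$ and $2d(\sigma)=d(\sigma0)+d(\sigma1)$. Thus $\mu\{X:d(X\res N)\ge2^a\}\le2^{-a}$.

A \emph{bound} is a strictly increasing primitive recursive function $f$ with $f(n)>n$. A nondecreasing function $F:\N\to\mathbb R$ \emph{diverges effectively} if there is a bound $f$ with $F(f(n))\ge n$ for all~$n$.

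A \emph{test} is a sequence $(U_n)$ of clopen sets with $\mu(U_n)\le2^{-n}$ such that, for some bound~$f$, the relation $X\in U_n$ is a primitive recursive predicate of $n$ and $X\res f(n)$. An \emph{oracle test} is a family $(T_n^Y)$ with $\mu(T_n^Y)\le2^{-n}$ for all $n$ and~$Y$ such that $X\in T_n^Y$ is a primitive recursive predicate of $n$, $X\res f(n)$ and $Y\res f(n)$. In both cases we call $f$ a \emph{length bound}. As in~\cite{BCR}, $X$ is \emph{$\BP$ random} if $X\notin\bigcap_nU_n$ for every test, and \emph{$\BP$ random relative to $Y$} if $X\notin\bigcap_nT^Y_n$ for every oracle test. A real which lies in all but finitely many levels of a test is not $\BP$ random, since we may shift the indices.

A set $S\subseteq\N$ is \emph{syndetic} if there is a bound $g$ such that $S$ meets $[n,g(n)]$ for every~$n$. It is \emph{thick} if its complement is not syndetic, that is, if for every bound $g$ it contains some interval $[n,g(n)]$. Applying this to $n\mapsto g(n+m)$ shows that $n$ can be taken arbitrarily large. For $F\subseteq\N$, let
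\[
F^\circ~=~\N\setminus\bigcup_{k\notin F}[k,2k).
\]
A real $X\subseteq F^\circ$ vanishes on $[k,2k)$ for every $k\notin F$. If $F$ is thick, then so is $F^\circ$, because $[n,g(2n)]\subseteq F$ implies $[2n,g(2n)]\subseteq F^\circ$.

\subsubsection{Splittings}
For $Z\subseteq\N$, let $\Zb$ be its complement and let $\#Z(N)$ be the number of its elements below~$N$. If $Z$ is infinite, $X_Z$ is the subsequence of $X$ at the positions in~$Z$.

\begin{definition}
A \emph{splitting} is a primitive recursive set $Z$ such that $\#Z$ and $\#\Zb$ diverge effectively. The \emph{halves} of $X$ under $Z$ are $X_Z$ and $X_{\Zb}$.
\end{definition}

The following is Theorem~2.22 of \cite{BCR} for a general splitting.

\begin{proposition}\label{prop:easy}
The halves of a $\BP$ random real under any splitting are mutually $\BP$ random.
\end{proposition}

\begin{proof}
Let $q$ be a bound with $\#Z(q(n)),\#\Zb(q(n))\ge n$, and let $(T_n^Y)$ be an oracle test with length bound~$h$. By Fubini's theorem, the sets $\{X:X_{\Zb}\in T_n^{X_Z}\}$ form a test with length bound $q\circ h$. The same holds with $Z$ and $\Zb$ exchanged.
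\end{proof}

\begin{definition}
A \emph{profile} is a primitive recursive nonincreasing sequence $p=(p_i)$ of dyadic rationals in $(0,\frac12]$ such that $P(N)=\sum_{i<N}p_i$ diverges effectively. A \emph{$p$-splitting} is a primitive recursive set $Z$ with
\[
\liminf_N\frac{\min\{\#Z(N),\#\Zb(N)\}}{P(N)}~\ge~1.
\]
A real is \emph{$p$-split random} if its halves under every $p$-splitting are mutually $\BP$ random.
\end{definition}

Every $p$-splitting is a splitting, its complement is a $p$-splitting, and the set of even numbers is always a $p$-splitting. For $0<x\le\frac12$, let
\begin{align*}
\delta(x)&=1-H\bigl(\tfrac{1-x}2\bigr)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\\
w(x)&=\tfrac12\log\tfrac{1+x}{1-x}.
\end{align*}
With a profile $p$ we associate
\[
Q(N)=\sum_{i<N}p_i^2,\qquad D(N)=\sum_{i<N}\delta(p_i),\qquad
d_p(\sigma)=\prod_{i<|\sigma|}\bigl(1+(-1)^{\sigma(i)}p_i\bigr).
\]
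Thus $d_p$ is the martingale which bets the fraction $p_i$ of its capital that bit $i$ is~$0$.

\subsubsection{Estimates}
Directly from the definitions,
\begin{equation}\label{eq:identity}
\delta(x)=\tfrac12\log(1-x^2)+xw(x)~\le~\tfrac12\log(1-x^2)+w(x)=\log(1+x).
\end{equation}
We have $\delta(x)\ln2=\sum_{j\ge1}x^{2j}/(2j(2j-1))$, and the coefficients sum to $\ln 2$. Also $w$ is increasing and convex, with $w(0)=0$ and $w(\frac12)<1$, so $w(x)\le2x$. Hence
\begin{equation}\label{eq:estimates}
\tfrac23x^2\le\delta(x)\le x^2,\qquad xw(x)\le3\delta(x),\qquad w(x)^2\le6\delta(x).
\end{equation}
In particular, $\frac23Q\le D\le Q$. We use three standard inequalities.
\begin{enumerate}
\item[(a)] (Hoeffding~\cite{Hoe}.) If $\xi$ takes values in an interval of length~$b$, then $\E e^{s(\xi-\E\xi)}\le e^{s^2b^2/8}$. Consequently, a sum of $k$ independent variables with values in $[-1,1]$ falls at least $t$ below its mean with probability at most $e^{-t^2/2k}$.
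\item[(b)] (Chernoff.) A sum of independent $0/1$ variables with mean $\nu$ differs from $\nu$ by more than $t>0$ with probability at most $2e^{-t^2/(2\nu+t)}$.
\item[(c)] (H\'ajek--R\'enyi~\cite{HR}.) If the $\xi_i$ are independent with finite variances and $0<b_1\le b_2\le\cdots$, then the probability that $|\sum_{i<N}(\xi_i-\E\xi_i)|\ge b_N$ for some $N\ge1$ is at most $\sum_i\mathrm{Var}(\xi_i)/b_{i+1}^2$.
\end{enumerate}

\subsection{Choosing a splitting}

Fix a profile~$p$. Let $\lambda$ be the measure on sets $Z$ under which each $i$ belongs to $Z$ independently with probability~$p_i$. For a clopen set $U$ determined by the first $L$ bits, define
\[
m(U,Z)~=~\max_{y:Z\cap[0,L)\to\{0,1\}}\ \mu\bigl(U\mid X\text{ agrees with }y\bigr).
\]
This does not depend on the choice of~$L$. Fubini's theorem controls only the average section of $U$ along~$Z$. We need to control the largest section, since a real may be constructed with knowledge of~$Z$.

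\begin{lemma}\label{lem:sections}
For every $\epsilon>0$ there is an integer $r$ such that, for every $L$ and every $U$ determined by the first $L$ bits,
\[
\E_\lambda\, m(U,Z)~\le~\bigl(\mu(U)\,2^{(1+\epsilon)D(L)}\bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
Choose $r\ge2$ so that $t=1/(r-1)$ satisfies $3t\le\epsilon$. We work in $\{0,1\}^L$, with $Z$ ranging over the subsets of $[0,L)$. For each $Z$, let $y_Z$ attain the maximum defining $m(U,Z)$, and put
\[
\rho(x)~=~\sum_Z\lambda(Z)\,2^{|Z|}\,\mathbf 1[x\text{ agrees with }y_Z].
\]
The exponents $r$ and $1+t$ are conjugate, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_\lambda\,m(U,Z)=\int_U\rho\,d\mu~\le~\mu(U)^{1/r}\Bigl(\int\rho^{1+t}\,d\mu\Bigr)^{1/(1+t)}.
\end{equation}

We claim that the last integral is largest when every $y_Z$ is identically zero. Fix a coordinate $i$ and the values of $x$ at all other coordinates. The values of $\rho$ at $x(i)=0$ and $x(i)=1$ have the form $a+b_0$ and $a+b_1$. Here $a\ge0$ is the contribution of the sets $Z$ not containing~$i$, and $b_j\ge0$ is that of the sets with $y_Z(i)=j$. If we reset $y_Z(i)$ to $0$ for all $Z$ containing~$i$, these two values become $a+b_0+b_1$ and~$a$. By convexity, the sum of their $(1+t)$-th powers does not decrease. Doing this for each $i$ in turn proves the claim, and replaces $\rho(x)$ by
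\[
\prod_{i<L}\bigl(1-p_i+2p_i\mathbf 1[x(i)=0]\bigr)~=~d_p(x).
\]

Let $\zeta_i$ equal $\log(1\pm p_i)$ with probability $(1\pm p_i)/2$. Its mean is $\delta(p_i)$ and its two values differ by $2w(p_i)$. By Hoeffding's inequality and~\eqref{eq:estimates},
\[
\frac{(1+p_i)^{1+t}+(1-p_i)^{1+t}}2=\E\,2^{t\zeta_i}\le2^{t\delta(p_i)+t^2w(p_i)^2/2}\le2^{t(1+\epsilon)\delta(p_i)}.
\]
Multiplying over $i<L$ gives $\int\rho^{1+t}d\mu\le\int d_p^{1+t}d\mu\le2^{t(1+\epsilon)D(L)}$. The lemma follows from~\eqref{eq:holder}, since $t/(1+t)=1/r$.
\end{proof}

Next we replace the random set by a primitive recursive one.

\begin{lemma}\label{lem:derandomize}
Let $h$ be a bound, and let $\varphi_n(Z)$ be a nonnegative dyadic rational which is computed primitive recursively from $n$ and $Z\res h(n)$. If $\E_\lambda\varphi_n\le C8^{-n}$ for all~$n$, then there is a primitive recursive set $Z$ with $\varphi_n(Z)\le2C\cdot2^{-n}$ for all~$n$.
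\end{lemma}

\begin{proof}
Choose a strictly increasing primitive recursive $\ell$ with $\ell(0)=0$ such that $\lambda([\sigma])\ge2^{-\ell(|\sigma|)}$ for all~$\sigma$. Define
\[
\Psi(\sigma)~=~\sum_{n<\ell(|\sigma|)}2^n\,\E_\lambda\bigl(\varphi_n\mid[\sigma]\bigr).
\]
This is primitive recursive, and $\Psi(\emptyset)=0$. For $|\sigma|=k$,
\[
(1-p_k)\Psi(\sigma0)+p_k\Psi(\sigma1)~=~\Psi(\sigma)+\sum_{\ell(k)\le n<\ell(k+1)}2^n\,\E_\lambda\bigl(\varphi_n\mid[\sigma]\bigr).
\]
The $n$-th term of the last sum is at most $2^n2^{\ell(k)}C8^{-n}\le C2^{-n}$. Define $Z$ bit by bit, always taking the extension with the smaller value of~$\Psi$, and $0$ in case of a tie. Then $\Psi(Z\res k)\le2C$ for all~$k$. For fixed $n$ and large $k$, one of the terms of $\Psi(Z\res k)$ is $2^n\varphi_n(Z)$.
\end{proof}

\begin{proposition}\label{prop:choose}
Let $\epsilon>0$ and let $(U_n)$ be a test. Suppose there are numbers $L_n$ such that $U_n$ is determined by the first $L_n$ bits and
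\[
\mu(U_n)~\le~2^{-n-(1+\epsilon)D(L_n)}.
\]
Then there is a $p$-splitting $Z$ with $\#Z(N)/P(N)\to1$ such that, for every $X\in\bigcap_nU_n$, the half $X_{\Zb}$ is not $\BP$ random relative to $X_Z$.
\end{proposition}

\begin{proof}
Take $r$ from Lemma~\ref{lem:sections}, so that $\E_\lambda\,m(U_{3rn},Z)\le8^{-n}$. Let $N_n$ be the least $N$ with $P(N)\ge n^4$. This is primitive recursive because $P$ diverges effectively, and $P(N_n)\le n^4+1$. Let
\[
B_n=\{Z:|\#Z(N_n)-P(N_n)|>n^3\}.
\]
Chernoff's inequality gives $\lambda(B_n)\le2e^{-n^2/5}$. So Lemma~\ref{lem:derandomize} applies, for some $C$, to
\[
\varphi_n(Z)=m(U_{3rn},Z)+\mathbf 1[Z\in B_n].
\]
We obtain a primitive recursive $Z$ and an integer $c\ge0$ with $\varphi_{n+c}(Z)\le2^{-n}$ for all~$n$.

In particular $Z\notin B_n$ for all large~$n$. Since $\#Z$ and $P$ are nondecreasing and $P(N_{n+1})/P(N_n)\to1$, it follows that $\#Z(N)/P(N)\to1$. Also $\#\Zb(N)\ge2P(N)-\#Z(N)$, because $P(N)\le N/2$. Hence $Z$ is a $p$-splitting.

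Let $T_n^Y$ be the set of all $A$ such that the real $X$ with $X_Z=Y$ and $X_{\Zb}=A$ lies in $U_{3r(n+c)}$. For every~$Y$,
\[
\mu(T_n^Y)\le m(U_{3r(n+c)},Z)\le2^{-n}.
\]
The first $L$ bits of $X$ can be computed from the first $L$ bits of $Y$ and of~$A$, so $(T^Y_n)$ is an oracle test. If $X\in\bigcap_nU_n$, then $X_{\Zb}\in\bigcap_nT_n^{X_Z}$.
\end{proof}

\subsection{Constructing counterexamples}

Let $Z$ be a primitive recursive set and let $T$ be an oracle test with length bound~$h$. We say that a string $\tau$ \emph{secures} $(Z,T)$ if, for some~$n$, it determines the first $h(n)$ bits of both $X_Z$ and $X_{\Zb}$, and these bits show that $X_{\Zb}\notin T_n^{X_Z}$. This is a decidable property of~$\tau$.

\begin{lemma}\label{lem:step}
For every splitting $Z$ and oracle test $T$ there is a bound $g$ with the following property. Let $\sigma$ be a string and $L\ge|\sigma|$. Form $R$ from $\sigma0^\omega$ by replacing the bits in $\Zb\cap[L,g(L))$ with independent fair coin tosses. Then $R\res g(L)$ secures $(Z,T)$ with probability at least~$3/4$.
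\end{lemma}

\begin{proof}
Let $h$ be a length bound for $T$, let $q$ be as in the proof of Proposition~\ref{prop:easy}, and put $g(L)=q(h(L+2))$. Then $R\res g(L)$ determines the first $h(L+2)$ bits of both halves. The half $Y=R_Z$ does not depend on the coin tosses. The first $h(L+2)$ bits of $R_{\Zb}$ consist of at most $L$ fixed bits followed by fair coin tosses. So $R_{\Zb}\in T^Y_{L+2}$ with probability at most $2^L\mu(T^Y_{L+2})\le1/4$.
\end{proof}

The idea of the next construction is that the zeros placed on $Z$ produce a bias which the one martingale $d_p$ can exploit without knowing~$Z$.

\begin{proposition}\label{prop:construct}
Let $p$ be a profile with $Q(N)\to\infty$, and let $G$ be a thick recursive set. There is a recursive $p$-split random real $X\subseteq G$ such that
\[
\liminf_N\frac{\log d_p(X\res N)}{D(N)}~\ge~1.
\]
\end{proposition}

\begin{proof}
We first prove an extension property. Let $T$ be an oracle test, let $0<\eta<1/5$ and $c\ge0$, and let $Z$ be a primitive recursive set with
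\begin{equation}\label{eq:dense}
\min\{\#Z(N),\#\Zb(N)\}\ge(1-\eta)P(N)-c\qquad\text{for all }N.
\end{equation}
We claim that for every $\sigma$ there are $L>|\sigma|$ and an extension $\tau$ of $\sigma0^{L-|\sigma|}$ such that
\begin{enumerate}
\item[(i)] $\tau$ secures $(Z,T)$;
\item[(ii)] every $i\ge|\sigma|$ with $\tau(i)=1$ belongs to $G$;
\item[(iii)] $\log d_p(\tau\res N)>(1-5\eta)D(N)$ for $L\le N\le|\tau|$.
\end{enumerate}

By \eqref{eq:dense}, $Z$ is a splitting. Take $g$ from Lemma~\ref{lem:step}. There are arbitrarily large $L$ with $[L,g(L)]\subseteq G$. For such an $L>|\sigma|$, let $R$ be the random real of that lemma and let $\tau=R\res g(L)$. Then (ii) always holds, and (i) holds with probability at least~$3/4$.

Put $\xi_i=\log(1+(-1)^{R(i)}p_i)$, so that $\log d_p(R\res N)=\sum_{i<N}\xi_i$. For $i\ge|\sigma|$, the bit $R(i)$ is $0$ if $i\in Z$, and otherwise it is either $0$ or a fair coin toss. By~\eqref{eq:identity},
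\[
\E\xi_i~\ge~\tfrac12\log(1-p_i^2)+Z(i)w(p_i)~=~\delta(p_i)+(Z(i)-p_i)w(p_i).
\]
For $i<|\sigma|$, this inequality fails by at most~$2$. The weights $w(p_i)$ are nonincreasing and lie in $[0,1]$, so summation by parts and \eqref{eq:dense} give
\[
\sum_{i<N}\bigl(Z(i)-(1-\eta)p_i\bigr)w(p_i)~\ge~-c.
\]
Using $p_iw(p_i)\le3\delta(p_i)$, we conclude that
\[
\E\log d_p(R\res N)~\ge~(1-3\eta)D(N)-c-2|\sigma|\qquad\text{for all }N.
\]
The variance of $\xi_i$ is zero for $i<L$, and is always at most $w(p_i)^2\le6\delta(p_i)$. By the H\'ajek--R\'enyi inequality, the probability that $\log d_p(R\res N)$ differs from its mean by at least $\eta D(N)$ for some $N\ge1$ is at most
\[
\frac6{\eta^2}\sum_{i\ge L}\frac{\delta(p_i)}{D(i+1)^2}
~\le~\frac6{\eta^2}\sum_{i\ge L}\Bigl(\frac1{D(i)}-\frac1{D(i+1)}\Bigr)
~\le~\frac6{\eta^2D(L)}.
\]
Since $D(L)\to\infty$, we can choose $L$ so that this is less than $3/4$ and also $\eta D(L)>c+2|\sigma|$. Then some outcome satisfies both (i) and~(iii). This proves the claim. Note that the inequality in (iii) continues to hold along $\tau0^\omega$ for all $N\ge L$, because $\log(1+p_i)\ge\delta(p_i)$.

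We now construct $X$ by finite extensions, starting with the empty string. Let $(Z_e,T_e)_{e\in\N}$ effectively enumerate all pairs consisting of a primitive recursive set and an oracle test. (To enumerate the oracle tests, enumerate all primitive recursive descriptions, and replace by $\emptyset$ any set $T_n^Y$ whose measure is too large.) Let $\eta_e=2^{-e-3}$. At stage $\langle e,c\rangle$, do nothing if $e$ has already acted. Otherwise, with $\sigma$ the current string, run two searches in parallel. The first looks for $L$ and $\tau$ as in the claim for $Z_e,T_e,\eta_e$. This is possible because (iii) consists of finitely many strict inequalities between computable reals. The second looks for an $N$ violating \eqref{eq:dense} for $Z_e,\eta_e,c$. By the claim, one of the searches halts. If the first halts before the second, then $e$ \emph{acts}, and $\tau$ becomes the current string.

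If $Z_e$ is a $p$-splitting, then \eqref{eq:dense} holds for some~$c$, so $e$ eventually acts. Thus there are infinitely many actions, and the limit $X$ is a recursive subset of~$G$. Since the $p$-splittings are closed under complement, $X$ is $p$-split random. Suppose the $j$-th action is by $e_j$ and uses $L_j$ and~$\tau_j$. Then $X$ agrees with $\tau_j0^\omega$ below $L_{j+1}$, so
\[
\log d_p(X\res N)>(1-5\eta_{e_j})D(N)\qquad\text{for }L_j\le N\le L_{j+1}.
\]
The indices $e_j$ are distinct, so $\eta_{e_j}\to0$.
\end{proof}

\subsection{The threshold}\label{sec:threshold}

We can now prove the two main theorems.

\begin{theorem}\label{thm:criterion}
The following are equivalent for a profile~$p$.
\begin{enumerate}
\item A real is $\BP$ random if and only if it is $p$-split random.
\item Every recursive $p$-split random real is $\BP$ random.
\item For every bound $f$, the set $\{n:Q(f(n))\le n\}$ is syndetic.
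\end{enumerate}
In particular, these hold if $\sum_ip_i^2<\infty$, and fail if $Q$ diverges effectively.
\end{theorem}

\begin{proof}
The implication (1)\,$\Rightarrow$\,(2) is trivial.

(3)\,$\Rightarrow$\,(1): One direction is Proposition~\ref{prop:easy}. For the other, suppose that $X\in\bigcap_nU_n$ for a test with length bound~$f$. The set $S=\{n:Q(f(3n))\le n\}$ is primitive recursive and syndetic. So the least $n'\ge n$ in $S$ is a primitive recursive function of~$n$, and the sets $V_n=U_{3n'}$ form a test. The set $V_n$ is determined by the first $L_n=f(3n')$ bits. Since $D(L_n)\le Q(L_n)\le n'$,
\[
\mu(V_n)\le2^{-3n'}\le2^{-n-2D(L_n)}.
\]
By Proposition~\ref{prop:choose} with $\epsilon=1$, $X$ is not $p$-split random.

(2)\,$\Rightarrow$\,(3): Suppose that $F=\{k:Q(f(k))>k\}$ is thick for some bound~$f$. Then $Q(N)\to\infty$. Let $X$ be given by Proposition~\ref{prop:construct} with $G=F^\circ$. Define a test by
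\[
U_n=\begin{cases}
\{Y:d_p(Y\res f(2n))\ge2^n\}&\text{if }2n\in F,\\
\{Y:Y\text{ vanishes on }[2n,4n)\}&\text{if }2n\notin F.
\end{cases}
\]
If $2n\notin F$, then $X\in U_n$ since $X\subseteq F^\circ$. If $2n\in F$ and $n$ is large, then
\[
\log d_p(X\res f(2n))\ge\tfrac34D(f(2n))\ge\tfrac12Q(f(2n))>n.
\]
So $X$ lies in all but finitely many $U_n$, and is not $\BP$ random.

Finally, if $Q$ is bounded, then all the sets in (3) are cofinite. If $Q$ diverges effectively, then one of them is empty.
\end{proof}

For $0<\alpha<1$, an \emph{$\alpha$-splitting} is a primitive recursive set $Z$ such that $\#Z(N)\ge N^\alpha$ and $\#\Zb(N)\ge N^\alpha$ for all large~$N$. To compare these with $p$-splittings, we use the profiles $p^{\beta,a}$ given by
\[
p_i=\min\bigl\{\tfrac12,\ 2^{\,a-\lceil(1-\beta)\log(i+1)\rceil}\bigr\},
\]
where $\beta\in(0,1)$ is rational and $a$ is an integer. For all large~$i$,
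\begin{equation}\label{eq:power}
2^{a-1}(i+1)^{\beta-1}<p_i\le2^a(i+1)^{\beta-1}.
\end{equation}
Thus $P(N)=\Theta(N^\beta)$. The sum $Q(N)$ is bounded if $\beta<\frac12$, is $\Theta(\log N)$ if $\beta=\frac12$, and is $\Theta(N^{2\beta-1})$ if $\beta>\frac12$.

\begin{corollary}\label{cor:BP}
If $0<\alpha<\frac12$, then a real is $\BP$ random if and only if its halves under every $\alpha$-splitting are mutually $\BP$ random. If $\frac12\le\alpha<1$, then there is a recursive real which is not $\BP$ random but whose halves under every $\alpha$-splitting are mutually $\BP$ random.
\end{corollary}

\begin{proof}
If $\alpha<\frac12$, take $p=p^{\beta,0}$ with $\alpha<\beta<\frac12$. Every $p$-splitting is an $\alpha$-splitting, and $Q$ is bounded. If $\alpha\ge\frac12$, take $p=p^{1/2,-2}$. Then $P(N)\le\sqrt N/2$, so every $\alpha$-splitting is a $p$-splitting, and $Q$ diverges effectively. Apply Theorem~\ref{thm:criterion} and Proposition~\ref{prop:easy}.
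\end{proof}

When the converse fails, a $p$-split random real still cannot be very compressible. For a function $M$ on strings, let $C_M(\tau)$ be the least length of a string $\sigma$ with $M(\sigma)=\tau$.

\begin{theorem}\label{thm:rate}
Let $p$ be a profile such that $Q$ diverges effectively.
\begin{enumerate}
\item If $X$ is $p$-split random, then for every primitive recursive martingale $d$ and every primitive recursive function $M$,
\[
\liminf_N\frac{\log d(X\res N)}{D(N)}\le1
\qquad\text{and}\qquad
\liminf_N\frac{N-C_M(X\res N)}{D(N)}\le1.
\]
\item There is a recursive $p$-split random real for which equality holds in the first inequality with $d=d_p$, and in the second with a suitable~$M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $u(\sigma)$ denote either $\log d(\sigma)$ or $|\sigma|-C_M(\sigma)$. In both cases,
\[
\mu\{Y:u(Y\res N)\ge a+1\}\le2^{-a}
\]
for all natural numbers $a$ and~$N$. Suppose that $u(X\res N)\ge(1+2\epsilon)D(N)$ for all $N\ge N_0$, where $\epsilon>0$ is rational. Since $D$ diverges effectively, there is a bound $f$ with $f(0)\ge N_0$ and $\epsilon D(f(n))\ge n+3$. By approximating $D$, we can primitive recursively find integers $a_n$ with
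\[
0\le a_n-n-(1+\epsilon)D(f(n))\le2.
\]
The sets $U_n=\{Y:u(Y\res f(n))\ge a_n+1\}$ form a test which satisfies the hypothesis of Proposition~\ref{prop:choose} with $L_n=f(n)$. They all contain $X$, since $a_n+1\le(1+2\epsilon)D(f(n))$. So $X$ is not $p$-split random.

(2) Take $X$ from Proposition~\ref{prop:construct} with $G=\N$. By (1), the first equality holds. Let $M$ read a self-delimiting binary code for a number $a$, followed by a string $v$ with $a\le2|v|$. It lists the strings $\sigma$ of length $|v|+a$ with $d_p(\sigma)\ge2^a$, of which there are at most $2^{|v|}$, and outputs the one with index~$v$. In all other cases it outputs the empty string. For large $N$, let $a=\lfloor\log d_p(X\res N)\rfloor$. Then $0\le a\le N\log\frac32\le\frac23N$, so $a\le2(N-a)$. Hence $C_M(X\res N)\le N-a+O(\log a)$, which gives the second equality.
\end{proof}

The splitting in Proposition~\ref{prop:choose} depends on the test. This cannot be avoided, however sparse the profile is.

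\begin{proposition}\label{prop:uniform}
Let $p$ be a profile, and let $(Z_e)$ be a sequence of $p$-splittings such that $i\in Z_e$ is a primitive recursive relation of $i$ and~$e$. There is a real which is not $\BP$ random but whose halves under every $Z_e$ are mutually $\BP$ random.
\end{proposition}

\begin{proof}
We may assume that the family is closed under complement. Let $f$ be a bound with $P(f(n))\ge n$, and let $J_{e,n}=Z_e\cap[n,f(6n))$. For fixed $e$ and all large $n$, we have $\#Z_e(f(6n))\ge3n$ and hence $|J_{e,n}|\ge2n$. Let $U_n$ be the set of reals which vanish on some $J_{e,n}$ with $e\le n$ and $|J_{e,n}|\ge2n$. These sets form a test, since $(n+1)4^{-n}\le2^{-n}$. For some $n_0$, the closed set $K=\bigcap_{n\ge n_0}U_n$ contains~$0^\omega$.

Suppose that $\sigma0^\omega\in K$, and let $e$ and an oracle test $T$ be given. Choose $n_1\ge\max\{e,|\sigma|\}$ such that $|J_{e,n}|\ge2n$ for all $n\ge n_1$. Apply Lemma~\ref{lem:step} to $Z_e$ with $L=f(6n_1)$. Every outcome $R$ agrees with $\sigma0^\omega$ below $L$, so it lies in $U_n$ for $n_0\le n\le n_1$. It vanishes on $J_{e,n}$ for $n\ge n_1$, so it lies in~$K$. Thus $\sigma$ has a proper extension $\tau$ which secures $(Z_e,T)$ and satisfies $\tau0^\omega\in K$. Treating all pairs $(e,T)$ in turn yields the required real in~$K$.
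\end{proof}

\subsection{van Lambalgen's theorem for the join}\label{sec:join}

We now keep the splitting into even and odd positions, and ask what else could be changed to make the converse true.

\subsubsection{Restricting one half}

\begin{definition}
A real $A$ is \emph{steadily $\BP$ random} if $\{n:A\notin U_n\}$ is syndetic for every test $(U_n)$.
\end{definition}

\begin{theorem}\label{thm:steady}
The following are equivalent for a $\BP$ random real~$A$.
\begin{enumerate}
\item $A$ is steadily $\BP$ random.
\item $A\oplus B$ is $\BP$ random whenever $B$ is $\BP$ random relative to~$A$.
\item $A\oplus B$ is $\BP$ random whenever $A$ and $B$ are mutually $\BP$ random.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (2)\,$\Rightarrow$\,(3) is trivial.

(1)\,$\Rightarrow$\,(2): Let $(W_n)$ be a test, and write $W_n^Y=\{X:Y\oplus X\in W_n\}$. By Markov's inequality, the sets $V_n=\{Y:\mu(W_{2n}^Y)>2^{-n}\}$ form a test. Define an oracle test by $T_n^Y=W_{2n}^Y$ if $Y\notin V_n$, and $T_n^Y=\emptyset$ otherwise. For each bound $g$, the sets $\bigcup_{k=n+1}^{g(n+1)}T_k^Y$ also form an oracle test. So if $B$ is $\BP$ random relative to $A$, then $\{n:B\notin T_n^A\}$ is thick. It therefore meets the syndetic set $\{n:A\notin V_n\}$. For $n$ in both sets, $A\oplus B\notin W_{2n}$.

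(3)\,$\Rightarrow$\,(1): Suppose that $F=\{k:A\in U_k\}$ is thick for some test $(U_k)$. For every $B\subseteq F^\circ$, the real $A\oplus B$ lies in all levels of the test
\[
W_n=\{X\oplus Y:X\in U_{n+1}\text{ or }Y\text{ vanishes on }[n+1,2n+2)\}.
\]
So it suffices to build $B\subseteq F^\circ$ which is mutually $\BP$ random with~$A$. For each oracle test $T$ in turn, with length bound $h$, we extend the current prefix $\sigma$ of $B$ twice.

First choose $L\ge|\sigma|$ with $[L,h(L+1)]\subseteq F^\circ$. The set $[\sigma0^{L-|\sigma|}]$ has measure $2^{-L}>\mu(T_{L+1}^A)$. So $\sigma0^{L-|\sigma|}$ has an extension $\tau$ of length $h(L+1)$ with $[\tau]\cap T^A_{L+1}=\emptyset$. Second, the sets $T_n^{\tau0^\omega}$ form an ordinary test, so $A\notin T_n^{\tau0^\omega}$ for some~$n$. Take $\tau0^{h(n)}$ as the new prefix. Then $B\notin T^A_{L+1}$ and $A\notin T_n^B$.
\end{proof}

Thus neither half of the counterexample in \cite[Theorem~2.23]{BCR} is steadily $\BP$ random. On the other hand, steady randomness is too weak to imply the law of large numbers.

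\begin{proposition}
There is a steadily $\BP$ random real $A$ with $\liminf_N\#A(N)/N=0$.
\end{proposition}

\begin{proof}
There are only countably many bounds. So we can choose $m_0<m_1<\cdots$ such that, for each bound $g$, we have $m_{j+1}\ge g(m_j)$ for all large~$j$. Let $A$ vanish on the intervals $[m_j,m_j^2)$, and choose its other bits by fair coin tosses. Then $\liminf_N\#A(N)/N=0$.

Let $(U_n)$ be a test with length bound~$f$. Call $n$ \emph{good} if $2m_j^2\le n$ and $f(n)\le m_{j+1}$ for some~$j$. For good $n$, at most $n/2$ of the first $f(n)$ bits of $A$ are fixed, so $A\in U_n$ with probability at most $2^{-n/2}$. Almost surely, then, $A\notin U_n$ for all but finitely many good~$n$. Given a large $n$, let $j$ be greatest with $m_j<f(n)$. Then $\max\{n,2m_j^2\}$ is good and lies in $[n,2f(n)^2]$. Hence $\{n:A\notin U_n\}$ is almost surely syndetic. There are only countably many tests, so some outcome works for all of them.
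\end{proof}

\subsubsection{Changing the relativization}

Every real is a unique concatenation of the words $0$, $10$,~$11$. Let $\Phi$ replace these words by $00$, $01$,~$1$, respectively. Then $\Phi$ is a homeomorphism of $\{0,1\}^\omega$, and both $\Phi$ and $\Phi^{-1}$ are computed by finite transducers. Recall that a real is Kurtz random if it lies in no $\Pi^0_1$ class of measure zero. Such a real is $\BP$ random.

\begin{theorem}\label{thm:recode}
There are reals $A$ and $B$ such that $A\oplus B$ and $\Phi(A)\oplus\Phi(B)$ are Kurtz random, while $\Phi(A)\oplus B$ lies in all levels of a test which has a linear length bound and is decidable in polynomial time.
\end{theorem}

\begin{proof}
Let $\Delta_m(X)$ be the total change in length when $\Phi$ is applied to the first $m$ words of~$X$. The words $0,10,11$ contribute $1,0,-1$, respectively. Under $\mu$ the words are independent with probabilities $\frac12,\frac14,\frac14$, so $\Delta_m$ has mean $m/4$. Under the measure $\nu(C)=\mu(\Phi(C))$ they are independent with probabilities $\frac14,\frac14,\frac12$, so $\Delta_m$ has mean $-m/4$. Consider the nonempty closed set
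\[
K=\{(A,B):\Delta_m(B)-\Delta_m(A)\le m/4\text{ for all }m\}.
\]
For $m=64n$, let $U_n=\{X\oplus Y:\Delta_m(Y)-\Delta_m(\Phi^{-1}(X))\le m/4\}$. For uniform $X\oplus Y$, this difference is a sum of $2m$ independent variables in $[-1,1]$, and has mean $m/2$. By Hoeffding's inequality, $\mu(U_n)\le e^{-m/64}\le2^{-n}$. So $(U_n)$ is a test of the required kind, and $\Phi(A)\oplus B\in\bigcap_nU_n$ for all $(A,B)\in K$.

We claim that every nonempty relatively open subset of $K$ has positive measure under both $\mu\times\mu$ and $\nu\times\nu$. Under either measure, $\Delta_k(B)-\Delta_k(A)$ is a random walk with mean zero. By the strong law of large numbers, there is a $j$ such that, with positive probability, the walk is at most $(j+k)/4$ at every time~$k$. Now fix the first $m$ words of each coordinate of a point of~$K$, and follow them with $j$ copies of the word $0$ in both coordinates. This event has positive probability. Conditional on it, the pair lies in $K$ with positive probability, by the choice of~$j$. This proves the claim.

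If $C$ is a $\Pi^0_1$ class of measure zero, then the closed sets $\{(A,B):A\oplus B\in C\}$ and $\{(A,B):\Phi(A)\oplus\Phi(B)\in C\}$ are null for $\mu\times\mu$ and $\nu\times\nu$, respectively. By the claim, they are nowhere dense in~$K$. The Baire category theorem gives a point of $K$ outside all these countably many sets.
\end{proof}

In the next statement, $\mathcal R(Y)$ is a proposed class of reals ``random relative to~$Y$.'' The hypothesis is satisfied whenever $\mathcal R(Y)$ depends only on the primitive recursive degree of~$Y$.

\begin{corollary}\label{cor:norel}
Suppose that a set $\mathcal R(Y)\subseteq\{0,1\}^\omega$ is assigned to each real $Y$, with $\mathcal R(Y)=\mathcal R(\Phi(Y))$. Then neither of the following holds for all $X$ and~$Y$.
\begin{enumerate}
\item $X\oplus Y$ is $\BP$ random if and only if $X$ is $\BP$ random and $Y\in\mathcal R(X)$.
\item $X\oplus Y$ is $\BP$ random if and only if $X\in\mathcal R(Y)$ and $Y\in\mathcal R(X)$.
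\end{enumerate}
\end{corollary}

\begin{proof}
Take $A$ and $B$ from Theorem~\ref{thm:recode}. Either statement, applied to $A\oplus B$, gives $B\in\mathcal R(A)=\mathcal R(\Phi(A))$. Applied to $\Phi(A)\oplus\Phi(B)$, statement (1) shows that $\Phi(A)$ is $\BP$ random, and statement (2) shows that $\Phi(A)\in\mathcal R(\Phi(B))=\mathcal R(B)$. In either case it would follow that $\Phi(A)\oplus B$ is $\BP$ random, which is false.
\end{proof}

\subsection{Kurtz randomness}

If ``primitive recursive'' is replaced by ``computable'' in our definitions, we obtain Kurtz randomness. Since oracle tests are total for every oracle, the relative notion is the uniform relativization of~\cite{KM}. The proofs above remain valid, except that the enumeration in Proposition~\ref{prop:construct} is no longer effective. So the assertions that the examples are recursive, including condition (2) of Theorem~\ref{thm:criterion}, must be dropped. Moreover, an unbounded $Q$ now always diverges effectively. Theorem~\ref{thm:criterion} therefore takes the following form.

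\begin{theorem}
Let $p$ be a computable nonincreasing sequence of dyadic rationals in $(0,\frac12]$ with $\sum_ip_i=\infty$. The following are equivalent.
\begin{enumerate}
\item A real is Kurtz random if and only if, under every computable $p$-splitting, each half is Kurtz random uniformly relative to the other.
\item $\sum_ip_i^2<\infty$. \qed
\end{enumerate}
\end{theorem}

\section{Splittings and BPS randomness}\label{sec:BPS}

In this section, a \emph{bound} is a nonconstant polynomial $f$ with natural number coefficients and $f(0)>0$. Everywhere else in the definitions of Section~\ref{sec:BP}, we replace ``primitive recursive'' by ``in $\FPSPACE$.'' This means computable in polynomial space with output of polynomial length. Indices and positions are given in unary, and dyadic rationals are written in binary. The tests then define the $\BPS$ randomness of~\cite{BCR}.

Level $n$ of an oracle test now reads a prefix of the oracle whose length is polynomial in~$n$. The details of relative $\BPS$ randomness are left to the reader in~\cite{BCR}. We adopt this convention because it is the one under which their proof of the forward direction of van Lambalgen's theorem carries over.

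\begin{theorem}\label{thm:BPS}
With these definitions, all results of Subsections 2.1--\ref{sec:join}, other than Corollary~\ref{cor:BP}, hold for $\BPS$ randomness in place of $\BP$ randomness.
\end{theorem}

\begin{proof}
The bounds used in the proofs are obtained from given bounds by a fixed number of sums, products and compositions. None is defined by iteration, so all of them are now polynomials. It remains to check the space used by the algorithms.

The values $P(N)$, $Q(N)$ and $d_p(\sigma)$ are sums or products of polynomially many dyadic rationals of polynomial length. The value $D(N)$ can be approximated to within any fixed error in polynomial space. The measures of sections, the values $m(U_n,Z)$, the relations $C_M(\tau)\le k$, and the function $M$ of Theorem~\ref{thm:rate} are computed by counting or searching over strings of polynomial length, with reuse of space. The restriction $a\le2|v|$ keeps the output of that function linear in its input length. The numbers $N_n$ in Proposition~\ref{prop:choose} and $n'$ in Theorem~\ref{thm:criterion} are found by searches below polynomial bounds.

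In Lemma~\ref{lem:derandomize}, we have $1-p_i\ge p_i\ge2^{-q(i)}$ for some bound $q$, so we may take $\ell(k)=kq(k)$. Then $\Psi(\sigma)$ has polynomially many terms. Each conditional expectation is a sum, over completions of $\sigma$ of polynomial length, of a value of $\varphi_n$ times a product of factors $p_i$ and $1-p_i$. These are dyadic rationals of polynomial length, so $\Psi$ is in $\FPSPACE$. Computing $Z\res k$ takes $k$ rounds, and only the current prefix is stored between rounds. Hence $Z$ is decidable in polynomial space.

Finally, the enumeration in Proposition~\ref{prop:construct} uses machines with explicit polynomial space bounds and clocks, and the test in Theorem~\ref{thm:recode} is already a polynomial space test.
\end{proof}

A function of order $\log N$ no longer diverges effectively. This moves the critical exponent to the other side of the threshold.

\begin{corollary}\label{cor:BPS}
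If $0<\alpha\le\frac12$, then a real is $\BPS$ random if and only if its halves under every polynomial space $\alpha$-splitting are mutually $\BPS$ random. If $\frac12<\alpha<1$, then there is a recursive real which is not $\BPS$ random but whose halves under every such splitting are mutually $\BPS$ random.
\end{corollary}

\begin{proof}
The sequences $p^{\beta,a}$ are profiles in the present sense. For $\alpha\le\frac12$, take $p=p^{1/2,1}$. By~\eqref{eq:power}, $P(N)\ge(2-o(1))\sqrt N$, so every $p$-splitting is an $\alpha$-splitting. For each bound $f$ we have $Q(f(n))=O(\log n)$, so condition (3) of Theorem~\ref{thm:criterion} holds. For $\alpha>\frac12$, take $p=p^{\beta,0}$ with $\frac12<\beta<\alpha$. Every $\alpha$-splitting is a $p$-splitting, and $Q(N)=\Theta(N^{2\beta-1})$ diverges effectively. Apply the polynomial space versions of Theorem~\ref{thm:criterion} and Proposition~\ref{prop:easy}.
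\end{proof}

For constant profiles, Theorem~\ref{thm:rate} is a statement about dimension. We use the polynomial space strong dimension of Athreya, Hitchcock, Lutz and Mayordomo~\cite{AHLM} in its martingale form,
\[
\Dim(X)=1-\sup_d\ \liminf_N\frac{\log d(X\res N)}N,
\]
where $d$ ranges over the $\FPSPACE$ martingales.

\begin{corollary}\label{cor:dim}
Suppose that the halves of $X$ are mutually $\BPS$ random under every polynomial space splitting of asymptotic density $\frac12$. Then
\[
\Dim(X)\ge H(\tfrac14)=2-\tfrac34\log3,
\]
and equality holds for some recursive real $X$ with this property.
\end{corollary}

\begin{proof}
Let $p_i=\frac12$ for all~$i$. The $p$-splittings are exactly the polynomial space sets of density $\frac12$, and $D(N)=(1-H(\frac14))N$. Apply the polynomial space version of Theorem~\ref{thm:rate}.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusions}

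We have shown that the counterexample of \cite{BCR} can be made to work for all primitive recursive splittings with parts of size at least $\sqrt N$, and that the exponent $1/2$ cannot be lowered. Below that exponent, $\BP$ randomness is characterized by the mutual randomness of the halves. The same threshold governs $\BPS$ randomness, except that there the characterization also holds at the critical exponent.

Our splittings are found by exhaustive search. We do not know whether the first part of Corollary~\ref{cor:BPS} remains true when only polynomial time splittings are used. Also, Theorem~\ref{thm:steady} singles out a notion of steady randomness in each of the three settings. For Kurtz randomness, it would be interesting to determine which Turing degrees contain steadily random reals.

\begin{thebibliography}{99}

\bibitem{ABDL} L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi. On combinatorial testing problems. \emph{Annals of Statistics}, 38:3063--3092, 2010.

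\bibitem{AHLM} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37:671--705, 2007.

\bibitem{Bau} B.~Bauwens. Uniform van Lambalgen's theorem fails for computable randomness. \emph{Information and Computation}, 271, 2020. arXiv:1510.00554.

\bibitem{BCR} S.~Buss, D.~Cenzer, and J.~B. Remmel. Sub-computable bounded randomness. \emph{Logical Methods in Computer Science}, 10(4:15):1--27, 2014.

\bibitem{CNS} D.~Chakraborty, S.~Nandakumar, and H.~Shukla. On resource-bounded versions of the van Lambalgen theorem. arXiv:1704.01101, 2017.

\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{Journal of Combinatorial Theory, Series A}, 14:298--301, 1973.

\bibitem{Fur} H.~Furstenberg. \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press, 1981.

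\bibitem{HR} J.~H\'ajek and A.~R\'enyi. Generalization of an inequality of Kolmogorov. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 6:281--283, 1955.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kak} S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49:214--224, 1948.

\bibitem{KM} T.~Kihara and K.~Miyabe. Uniform Kurtz randomness. \emph{Journal of Logic and Computation}, 24(4):863--882, 2014.

\bibitem{Kle} D.~J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. \emph{Journal of Combinatorial Theory}, 1:209--214, 1966.

\bibitem{vL} M.~van Lambalgen. The axiomatization of randomness. \emph{Journal of Symbolic Logic}, 55:1143--1167, 1990.

\bibitem{Lutz} J.~H. Lutz. Almost everywhere high nonuniform complexity. \emph{Journal of Computer and System Sciences}, 44:220--258, 1992.

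\bibitem{MMNRS} W.~Merkle, J.~S. Miller, A.~Nies, J.~Reimann, and F.~Stephan. Kolmogorov--Loveland randomness and stochasticity. \emph{Annals of Pure and Applied Logic}, 138:183--210, 2006.

\bibitem{MR} K.~Miyabe and J.~Rute. Van Lambalgen's theorem for uniformly relative Schnorr and computable randomness. In \emph{Proceedings of the 12th Asian Logic Conference}, pages 251--270. World Scientific, 2013.

\bibitem{Shen} A.~Shen. On relations between different algorithmic definitions of randomness. \emph{Soviet Mathematics Doklady}, 38:316--319, 1989.

\end{thebibliography}

\end{document}
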